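\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\newcommand{\wnaux}[2]{\ooalign{$#1\triangle$\cr\hidewidth$#1\cdot$\hidewidth\cr}}
\DeclareRobustCommand{\wn}{{\mathpalette\wnaux\relax}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}(\wn)}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\SK}{\mathbf{K}^{\wn}}
\newcommand{\SKB}{\mathbf{KB}^{\wn}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A direct completeness proof for the minimal and symmetric logics of strong contingency}
\author{Claude}
\date{Autonomous unpublished manuscript}

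\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Fan's soundness and strong completeness theorems for the logic of strong contingency. They concern the minimal system, over any class of frames that contains all reflexive frames, and the symmetric system, over any class of symmetric frames that contains all reflexive symmetric frames. The original proof reduces them to completeness theorems for ordinary contingency logic. Ours uses only classical propositional reasoning and Lindenbaum's Lemma, and treats the two systems together: completeness follows from two short lemmas on maximal consistent sets and one truth lemma for a model made of paths. The proof also shows that the replacement rule of both systems is redundant.
\end{abstract}

\section{Introduction}

Contingency logic takes as primitive an operator $\Delta$, where $\Delta\phi$ says that the accessible worlds agree on the truth value of $\phi$. Its study goes back to Montgomery and Routley~\cite{MR66}. The logic of all frames was axiomatized by Humberstone~\cite{Humberstone95} and Kuhn~\cite{Kuhn95}, and that of symmetric frames by Fan, Wang and van Ditmarsch~\cite{FWD14,FWD15}. Fan~\cite{Fan19} extended the latter result to arbitrarily many modalities. For more recent work, see~\cite{SWZ26} on labelled calculi, and~\cite{DY26,Yago26} on general methods for non-standard modal operators.

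A second line of work studies modalities that disregard the world of evaluation~\cite{Chen20,Fan23}. Fan~\cite{Fan26} has recently combined the two. His formula $\wn\phi$, read `$\phi$ is weakly non-contingent', says that the accessible worlds \emph{other than the present one} agree on $\phi$; its negation expresses \emph{strong contingency}. The main result of~\cite{Fan26} is that two systems, $\SK$ and $\SKB$, are sound and strongly complete. For $\SK$ the frames may form any class containing all reflexive frames. For $\SKB$ they may form any class of symmetric frames containing all reflexive symmetric frames.

Counting the results that it cites, the existing proof has four stages.
\begin{itemize}
\item[(i)] A canonical model is built for $\Delta$. Its relation comes from the almost-definability of necessity, and its truth lemma rests on a derived schema with arbitrarily many conjuncts (\cite{FWD15}; see also \cite[Lemmas~17, 18 and Prop.~19]{FWD13}).
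\item[(ii)] For symmetry, the dead ends of this model are replaced by copies, one for each predecessor, and a further truth lemma is proved~\cite{FWD14}.
\item[(iii)] Loops are removed by doubling every world, and an induction with several cases shows that truth is preserved~\cite[Sec.~6]{Fan26}.
\item[(iv)] The result is carried over from $\Delta$ to $\wn$, and then between frame classes, by two translations and an invariance theorem for irreflexive reductions~\cite[Secs.~5 and~7]{Fan26}.
\end{itemize}

In this paper we build the required countermodel in one step. Its worlds are finite paths of maximal consistent sets. A path differs from its extensions, so the inequality in the semantics never discards a witness. A path has at most one parent, so a dead end that must look back sees only one other world, and this creates no contingency. These two observations take the place of the model transformations and translations in (ii)--(iv). Stage (i) also becomes shorter: we define the canonical relation so that the axioms apply exactly as they are written. Each modal axiom is then used once in the completeness proof, no auxiliary schema is derived, and the replacement rule is not used at all.

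Several ingredients are borrowed. The canonical relation is, up to a negation, that of Kuhn~\cite{Kuhn95}, who simplified Humberstone's~\cite{Humberstone95}, and Lemma~\ref{lem.fit} is the counterpart of the central step of their completeness proofs. That the symmetry axiom reverses canonical arrows except at dead ends was observed in~\cite{FWD14}, which is also the source of the idea of giving each dead end a single predecessor. Passing to paths is the standard technique of unravelling~\cite[Sec.~4.5]{BRV01}, for which we claim no novelty, in contingency logic or elsewhere. Our contribution is the short proof obtained by combining these ideas and working directly from the axioms of $\SK$ and $\SKB$. No earlier result about $\Delta$ or $\wn$ is assumed.

Section~\ref{sec.syntax} fixes the language and its semantics. Section~\ref{sec.systems} recalls the two systems and verifies their soundness. Section~\ref{sec.completeness} proves completeness, and Section~\ref{sec.conclusion} concludes.

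\section{Syntax and Semantics}\label{sec.syntax}

We work with the language and semantics of~\cite{Fan26}. Fix a nonempty set $\BP$ of propositional variables, of any cardinality.

\begin{definition}
The formulas of $\LL$ are given by
\[
\phi ::= p\mid\neg\phi\mid(\phi\land\phi)\mid\wn\phi\qquad(p\in\BP).
\]
The connectives $\vee$, $\to$ and $\lra$ are the usual abbreviations.
\end{definition}

A \emph{frame} $\lr{W,R}$ consists of a nonempty set and a binary relation on it. A \emph{model} $\M=\lr{W,R,V}$ adds a valuation $V:\BP\to\mathcal{P}(W)$. We write $T$, $B$ and $TB$ for the classes of reflexive frames, of symmetric frames, and of frames with both properties. The set of \emph{other successors} of $w\in W$ is
\[
O(w)=\{u\in W\mid wRu\text{ and }u\neq w\}.
\]

\begin{definition}
Truth at a world $w$ of a model $\M$ is defined by the clauses
\[
\begin{array}{lll}
\M,w\vDash p&\iff&w\in V(p),\\
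\M,w\vDash\neg\phi&\iff&\M,w\nvDash\phi,\\
\M,w\vDash\phi\land\psi&\iff&\M,w\vDash\phi\text{ and }\M,w\vDash\psi,\\
\M,w\vDash\wn\phi&\iff&\text{for all }u,v\in O(w),\ (\M,u\vDash\phi\text{ iff }\M,v\vDash\phi).
\end{array}
\]
A formula is \emph{valid} on a frame if it is true at every world under every valuation. For a class $X$ of frames, $\Gamma\vDash_X\phi$ means that, in every model based on a frame in $X$, the formula $\phi$ is true at each world where all of $\Gamma$ is true.
\end{definition}

\section{Axiomatizations and Soundness}\label{sec.systems}

\begin{definition}[\cite{Fan26}]
The system $\SK$ has the axiom schemas and rules below.
\[
\begin{array}{ll}
\text{TAUT}&\text{every instance of a propositional tautology}\\
\wn\text{Con}&\wn(\chi\to\phi)\land\wn(\neg\chi\to\phi)\to\wn\phi\\
\wn\text{Dis}&\wn\phi\to\wn(\phi\to\psi)\vee\wn(\neg\phi\to\chi)\\
\wn{\lra}&\wn\phi\lra\wn\neg\phi\\
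\text{MP}&\phi,\ \phi\to\psi\ /\ \psi\\
\text{NEC}\wn&\phi\ /\ \wn\phi\\
\text{RE}\wn&\phi\lra\psi\ /\ \wn\phi\lra\wn\psi
\end{array}
\]
The system $\SKB$ has in addition the schema
\[
\wn\text{B}\qquad\phi\to\wn((\wn\phi\land\wn(\phi\to\psi)\land\neg\wn\psi)\to\chi).
\]
\end{definition}

For either system $\Lambda$, we write $\Gamma\vdash_\Lambda\phi$ if $\gamma_1\land\dots\land\gamma_n\to\phi$ is a theorem of $\Lambda$ for some $\gamma_1,\dots,\gamma_n\in\Gamma$. When $n=0$, this means that $\phi$ is a theorem.

\begin{proposition}\label{prop.sound}
The theorems of $\SK$ are valid on all frames, and those of $\SKB$ on all symmetric frames.
\end{proposition}

\begin{proof}
Clearly TAUT and $\wn{\lra}$ are valid, and the three rules preserve validity on a frame. For the remaining axioms, fix a world $w$ of a model.

For $\wn$Con, suppose that $\phi$ is true at $u\in O(w)$ and false at $v\in O(w)$. Then $\chi\to\phi$ and $\neg\chi\to\phi$ are both true at $u$, and one of them is false at $v$. So the antecedent fails at $w$.

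For $\wn$Dis, if $\phi$ is false throughout $O(w)$, then $\phi\to\psi$ is true throughout $O(w)$. If $\phi$ is true throughout $O(w)$, then so is $\neg\phi\to\chi$.

For $\wn$B, let $R$ be symmetric, let $\phi$ be true at $w$, and let $u\in O(w)$. Then $w\in O(u)$. If $\wn\phi$ is true at $u$, then $\phi$ is true throughout $O(u)$, so $\phi\to\psi$ and $\psi$ have the same value at each world of $O(u)$. Hence $\wn\phi\land\wn(\phi\to\psi)\land\neg\wn\psi$ is false at $u$. Any implication with this antecedent is therefore true throughout $O(w)$.
\end{proof}

\section{Completeness}\label{sec.completeness}

Let $\Lambda$ be $\SK$ or $\SKB$, and write $\vdash$ for $\vdash_\Lambda$. The letters $s,t$ range over maximal $\Lambda$-consistent sets. Such a set contains all theorems, is closed under MP, and respects the Boolean connectives. We use Lindenbaum's Lemma in the following form: if $\Gamma\nvdash\phi$, then some maximal consistent set includes $\Gamma$ and omits $\phi$.

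\subsection{Successors of a maximal consistent set}

We first say what is required of the other successors of a world that is to satisfy $s$, and name a candidate for them.

\begin{definition}
A family $A$ of maximal consistent sets \emph{agrees on} $\phi$ if $\phi$ belongs to all members of $A$ or to none. It \emph{fits} $s$ if, for every formula $\phi$,
\[
\wn\phi\in s\iff A\text{ agrees on }\phi.
\]
\end{definition}

\begin{definition}
For each $s$, let
\[
E(s)=\{\alpha\mid\wn(\alpha\to\psi)\in s\text{ for every }\psi\},
\qquad
R^c(s)=\{t\mid t\cap E(s)=\emptyset\}.
\]
\end{definition}

Intuitively, $E(s)$ collects the formulas that $s$ excludes from its successors.

\begin{lemma}\label{lem.fit}
For every $s$, the family $R^c(s)$ fits $s$.
\end{lemma}

\begin{proof}
Suppose that $R^c(s)$ does not agree on $\phi$. Then each of $\phi$ and $\neg\phi$ belongs to a member of $R^c(s)$, so neither is in $E(s)$. Thus $\wn(\phi\to\psi)\notin s$ and $\wn(\neg\phi\to\chi)\notin s$ for some $\psi$ and $\chi$. By $\wn$Dis, $\wn\phi\notin s$.

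For the converse, we show by induction on $n$ that, for all formulas $\theta$ and all $\alpha_1,\dots,\alpha_n\in E(s)$,
\[
\text{if }\{\neg\alpha_1,\dots,\neg\alpha_n\}\vdash\theta,\text{ then }\wn\theta\in s.\tag{$\ast$}
\]
The case $n=0$ is NEC$\wn$. If $n>0$, then $\{\neg\alpha_1,\dots,\neg\alpha_{n-1}\}\vdash\neg\alpha_n\to\theta$, so $\wn(\neg\alpha_n\to\theta)\in s$ by the induction hypothesis. Also $\wn(\alpha_n\to\theta)\in s$, since $\alpha_n\in E(s)$. By $\wn$Con, $\wn\theta\in s$.

Now suppose that $\wn\phi\notin s$. By $\wn{\lra}$, also $\wn\neg\phi\notin s$. So by $(\ast)$, the set $\{\neg\alpha\mid\alpha\in E(s)\}$ derives neither $\phi$ nor $\neg\phi$. It therefore has a maximal consistent extension omitting $\phi$, and another omitting $\neg\phi$. Both belong to $R^c(s)$, which thus does not agree on $\phi$.
\end{proof}

In a symmetric model, a world must also see the world from which it was reached. Axiom $\wn$B ensures that this does no harm.

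\begin{lemma}\label{lem.back}
Let $\Lambda=\SKB$. If $t\in R^c(s)$, then $R^c(t)\cup\{s\}$ fits $t$.
\end{lemma}

\begin{proof}
If $\wn\psi\in t$ for every $\psi$, then $E(t)$ contains all formulas, so $R^c(t)=\emptyset$. The singleton $\{s\}$ agrees on every formula, and hence fits $t$.

Otherwise, fix $\psi$ with $\neg\wn\psi\in t$. By Lemma~\ref{lem.fit}, it suffices to show that $s\in R^c(t)$. Suppose not, and take $\phi\in s\cap E(t)$. Then $\wn(\phi\to\psi)\in t$. Moreover, no member of $R^c(t)$ contains $\phi$, so $\wn\phi\in t$ by Lemma~\ref{lem.fit}. Hence $t$ contains
\[
\beta=\wn\phi\land\wn(\phi\to\psi)\land\neg\wn\psi.
\]
But $\phi\in s$, so $\wn$B gives $\wn(\beta\to\chi)\in s$ for every $\chi$. Thus $\beta\in t\cap E(s)$, contradicting $t\in R^c(s)$.
\end{proof}

\subsection{The path model}

\begin{definition}\label{def.path}
Fix a maximal consistent set $s_0$. A \emph{path} is a sequence $w=(s_0,\dots,s_n)$, where $n\geq0$ and $s_{i+1}\in R^c(s_i)$ for all $i<n$. Its \emph{label} is $\ell(w)=s_n$. Its \emph{children} are the paths $(s_0,\dots,s_n,t)$ with $t\in R^c(s_n)$, and $w$ is their \emph{parent}. The \emph{path model} of $s_0$ is $\M=\lr{W,R,V}$, where
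\begin{itemize}
\item $W$ is the set of paths;
\item $wRu$ iff $u=w$, or $u$ is a child of $w$, or $\Lambda=\SKB$ and $u$ is the parent of $w$;
\item $V(p)=\{w\in W\mid p\in\ell(w)\}$.
\end{itemize}
\end{definition}

By construction $R$ is reflexive, and it is symmetric when $\Lambda=\SKB$.

\begin{lemma}[Truth Lemma]\label{lem.truth}
For every formula $\phi$ and every path $w$,
\[
\M,w\vDash\phi\iff\phi\in\ell(w).
\]
\end{lemma}

\begin{proof}
We use induction on $\phi$; the atomic and Boolean cases are immediate. Let $w=(s_0,\dots,s_n)$. The children and the parent of $w$ differ from $w$ in length. So $O(w)$ consists of all children of $w$, together with its parent if $\Lambda=\SKB$ and $n>0$. The family $A=\{\ell(u)\mid u\in O(w)\}$ is accordingly $R^c(s_n)$ or $R^c(s_n)\cup\{s_{n-1}\}$, and it fits $s_n$ by Lemma~\ref{lem.fit} or Lemma~\ref{lem.back}, respectively. Hence
\[
\M,w\vDash\wn\phi\iff A\text{ agrees on }\phi\iff\wn\phi\in s_n,
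\]
where the first equivalence uses the induction hypothesis.
\end{proof}

We can now prove the two theorems of~\cite[Sec.~7]{Fan26}.

\begin{theorem}\label{thm.main}
Let $X$ be a class of frames. Suppose that either
\begin{itemize}
\item[(1)] $\Lambda=\SK$ and $T\subseteq X$, or
\item[(2)] $\Lambda=\SKB$ and $TB\subseteq X\subseteq B$.
\end{itemize}
Then for all $\Gamma\cup\{\phi\}\subseteq\LL$,
\[
\Gamma\vdash_\Lambda\phi\iff\Gamma\vDash_X\phi.
\]
\end{theorem}

\begin{proof}
The direction from left to right follows from Prop.~\ref{prop.sound}. If $\Gamma\nvdash_\Lambda\phi$, take a maximal consistent set $s_0\supseteq\Gamma$ with $\phi\notin s_0$. The frame of its path model lies in $T$ in case~(1) and in $TB$ in case~(2), so it lies in $X$. By Lemma~\ref{lem.truth}, all of $\Gamma$ is true at the path $(s_0)$, and $\phi$ is false there.
\end{proof}

Since reflexive frames are serial, the theorem covers the following familiar classes.

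\begin{corollary}
Over all frames, over serial frames, and over reflexive frames, $\SK$ is sound and strongly complete. The same holds for $\SKB$ over the symmetric frames in each of these three classes.
\end{corollary}

We close the section with two by-products of the argument.

\begin{remark}
The completeness theorems on which~\cite{Fan26} relies come out of the same proof. Write $\Delta$ for $\wn$ in the two systems, and interpret it with $R(w)=\{u\mid wRu\}$ in place of $O(w)$. Delete the alternative `$u=w$' from Def.~\ref{def.path}. The proofs of Prop.~\ref{prop.sound} and Lemma~\ref{lem.truth} then go through with $R(w)$ for $O(w)$, while Lemmas~\ref{lem.fit} and~\ref{lem.back} do not involve the semantics. This recovers the soundness and strong completeness of $\mathbf{K}^\Delta$ over all frames and of $\mathbf{KB}^\Delta$ over symmetric frames~\cite{FWD14,FWD15}.
\end{remark}

\begin{remark}
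The completeness proof never uses RE$\wn$, so the rule can be dropped from both systems. (Its counterpart for $\Delta$ is described as indispensable in the preprint~\cite[after Prop.~16]{FWD13}.) Here is an explicit derivation. Suppose that $\phi\lra\psi$ is a theorem. By NEC$\wn$, so are $\wn(\neg\phi\to\neg\psi)$ and $\wn(\phi\to\psi)$. Consider the following instance of $\wn$Dis:
\[
\wn\phi\to\wn(\phi\to\neg\psi)\vee\wn(\neg\phi\to\psi).
\]
By $\wn$Con, the first disjunct yields $\wn\neg\psi$ and the second yields $\wn\psi$. With $\wn{\lra}$ we obtain $\wn\phi\to\wn\psi$. Exchanging $\phi$ and $\psi$ gives the converse.
\end{remark}

\section{Conclusion and Future Work}\label{sec.conclusion}

We have proved the soundness and strong completeness of $\SK$ and $\SKB$, over the same frame classes as in~\cite{Fan26}, directly from their axioms. The argument consists in finding a family that fits each maximal consistent set, checking that in the symmetric system the family still fits when a predecessor is added, and arranging these families in a tree.

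The axiomatization of $\LL$ over transitive frames and over Euclidean frames, raised in~\cite{Fan26}, is not addressed here. In the transitive or Euclidean closure of a tree, a world may see more than its parent and children. To apply the present method, one would need axioms ensuring that the labels of this larger set of worlds still form a fitting family.

\end{document}
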